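\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Eid}{E_{\mathrm{ID}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}
\title{The Cutoff Rate and the Reliability of Identification over Additive Noise Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With noiseless feedback, arbitrarily many identities can be identified over an additive noise channel at a blocklength which depends only on the error threshold $\lambda$. We ask how large this blocklength has to be. For every i.i.d.\ noise with a nonzero absolutely continuous part, and under a peak or an average power constraint, it lies asymptotically between $\ln(1/\lambda)/R_0$ and twice this value, where $R_0$ is the cutoff rate. The lower value is exact under an average constraint if the noise has lighter tails than every Gaussian, and under a peak constraint if the range of the noise is no longer than that of the input. In the latter case we also determine the optimal tradeoff between the two error exponents. The same formula holds above a threshold on the exponent of the second kind for every noise density under a peak constraint, and for Gaussian noise under an average constraint. For this Gaussian channel it exceeds the sphere-packing exponent, and the best common exponent of both errors is $\frac12\ln\frac{e\Gamma}{4}-(1+o(1))\frac{\ln\Gamma}{8\Gamma}$ as the signal-to-noise ratio $\Gamma$ grows.
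\end{abstract}

\begin{IEEEkeywords}
Identification theory, feedback, cutoff rate, reliability function, additive noise channels
\end{IEEEkeywords}

\section{Introduction}

In alarm, wake-up and control applications, a device often only needs to learn whether it is the one being addressed, and it must learn this quickly and reliably. This is the identification problem of Ahlswede and Dueck \cite{AD}. Sender and receiver each hold an identity, and the receiver tests whether the two are equal. Over a discrete memoryless channel (DMC), the number of identities can grow doubly exponentially in the blocklength, either by randomized encoding \cite{AD} or by noiseless feedback \cite{ADf}.

Wiese, Labidi, Deppe and Boche \cite{WLDB} found that feedback has a far stronger effect if the noise is additive and non-discrete. If the transmission capacity is positive, there is a blocklength, depending only on the error threshold, at which codes of every size exist. Hence the capacity is infinite on every scale. Gaussian multiple-access channels were treated subsequently in \cite{MAC}.

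An infinite capacity does not tell a good channel from a bad one. Nor can it be refined by a second-order analysis, as noted in \cite{Mross}, where such an analysis is carried out for DMCs with feedback. Error exponents for identification without feedback were studied in \cite{AD} and, for deterministic codes over Gaussian channels, in \cite{CDBW}; there, reliability is traded against code size. With feedback the size is free, and the question that remains is the relation between delay and reliability. The construction in \cite{WLDB} does not optimize this relation, and no converse is given there.

We show that the relation is governed by the cutoff rate $R_0$. Every code of length $n$ with $N$ identities and error probabilities $\lambda_1,\lambda_2$ satisfies
\[
 \sqrt{\lambda_1}+\sqrt{\lambda_2+1/N}\ \ge\ e^{-nR_0/2}
\]
if the noise has a nonzero absolutely continuous part. For $\lambda_1=\lambda_2\to0$ and unbounded $N$, the resulting bound on $n$ is tight up to a factor of two. It is asymptotically exact for lighter-than-Gaussian tails under an average constraint, and for noise whose range is no longer than that of the input under a peak constraint.

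We then let the errors decay at different speeds, $\lambda_1=e^{-nE}$ and $\lambda_2=e^{-nR}$. We prove that the largest $E$ is
\[
 \sup_{0<\rho<1}\frac{E_0(\rho)-\rho R}{1-\rho},
\]
where $E_0$ is Gallager's function, in three cases. Under a peak constraint this holds for all $R\ne R_0$ if the noise is bounded as above, and for $R$ above a threshold if the noise has any density. Under an average constraint it holds for Gaussian noise and $R$ between a threshold and the Shannon capacity. The divisor $1-\rho$ is absent from the exponents of message transmission. Our codes obtain it by using feedback for a second purpose besides generating common randomness: the sender observes how much evidence for its identity has arrived and tells the receiver how strict its test should be.

For Gaussian noise this side information has a price, which we determine to first order at high power. We do not determine the Gaussian equal-error exponent at fixed power.

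Section II contains the model, the results and a comparison with earlier work. Section III contains the proofs, and Section IV concludes.

\section{System Model and Main Results}

\subsection{Notation}

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $|\cdot|$ is the Euclidean norm, and $t^+=\max\{t,0\}$, taken componentwise for vectors. All sets and maps are Borel. A \emph{subdensity} is a nonnegative function with Lebesgue integral at most 1.

\subsection{System Model}

\subsubsection{Channels with additive noise}
The outputs are $Y_t=x_t+Z_t$, where the $Z_t$ are i.i.d.\ with distribution $P$ on $\mbb R$. We write
\[
 P(dz)=w(z)\,dz+P_s(dz),\qquad p=\int w,
\]
where $P_s$ is singular with respect to Lebesgue measure and includes any atoms. We set $w_x(y)=w(y-x)$.

Fix $\Gamma>0$. For the \emph{peak constraint} put $\mc X=[-\Gamma,\Gamma]$ and $b(x)=0$. For the \emph{average constraint} put $\mc X=\mbb R$ and $b(x)=x^2-\Gamma$. A word in $\mc X^n$ is \emph{admissible} if $\sum_tb(x_t)\le0$.

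\subsubsection{Identification feedback codes}
As in \cite{WLDB}, a feedback encoding function $f$ produces inputs $x_t=f^t(y^{t-1})$ which form an admissible word for every output sequence. Its output distribution is denoted by $W(\cdot|f)$. On the event that all noise samples come from the absolutely continuous part, the outputs have the subdensity
\[
 w_f(y)=\prod_{t=1}^n w\bigl(y_t-f^t(y^{t-1})\bigr).
\]
In particular, $W(\mc A|f)\ge\int_{\mc A}w_f$. We use the same notation if $f$ is a fixed word.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ \emph{code} consists of $N$ feedback encoding functions $f_i$ of length $n$ and sets $\mc D_i\subset\mbb R^n$ with $W(\mc D_i^c|f_i)\le\lambda_1$ and $W(\mc D_j|f_i)\le\lambda_2$ for all $i\ne j$.
\begin{enumerate}
\item $n^*(\lambda)$ is the least $n$ for which $(n,N,\lambda,\lambda)$ codes exist for every $N$.
\item A pair $(E,R)$ of positive numbers is \emph{achievable} if, for all large $n$, there are $(n,N,e^{-nE},e^{-nR})$ codes for every $N$.
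\item The \emph{reliability function} $\Eid(R)$ is the supremum of all $E$ for which $(E,R)$ is achievable, with $\sup\varnothing=0$. The \emph{equal-error exponent} $E^*$ is the supremum of all $E$ for which $(E,E)$ is achievable.
\end{enumerate}
\end{definition}

Codes can be padded with zeros, so $\limsup_{\lambda\to0}n^*(\lambda)/\ln(1/\lambda)=1/E^*$.

\subsubsection{Gallager's function}
For $\rho>0$, $\alpha=1/(1+\rho)$ and a subdensity $q$ on $\mbb R$, let
\[
 d_\rho(x,q)=-(1+\rho)\ln\int w_x^{\alpha}q^{1-\alpha},\qquad
 E_0(\rho)=\sup_\pi\inf_q\sum_x\pi(x)d_\rho(x,q).
\]
Here $\pi$ ranges over the finitely supported distributions on $\mc X$ with $\sum_x\pi(x)b(x)\le0$. For $p=1$, this is Gallager's function \cite{Gallager} in Augustin's form \cite{NakAug}. The \emph{cutoff rate} is $R_0=E_0(1)$. We also need a measure of the quality of antipodal signals,
\[
 \beta(x)=-\ln\int\sqrt{w_xw_{-x}},\qquad
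 B=\sup_{x\in\mc X}\frac{\beta(x)}{1+b(x)^+/\Gamma}\in(0,\infty].
\]

\subsection{Main Results}

If $p=0$, then $n^*(\lambda)=1$ by Lemma \ref{lem:tags} below. Our first theorem covers all other noise distributions.

\begin{theorem}\label{thm:length}
Let $p>0$ and impose either constraint. Then $0<R_0<\infty$, and every $(n,N,\lambda_1,\lambda_2)$ code satisfies
\begin{equation}\label{eq:conv}
 \sqrt{\lambda_1}+\sqrt{\lambda_2+1/N}\ge e^{-nR_0/2}.
\end{equation}
As $\lambda\to0$,
\begin{equation}\label{eq:length}
 \frac1{R_0}\ln\frac1{4\lambda}\le n^*(\lambda)\le
 \left(\frac1{R_0}+\min\left\{\frac1{R_0},\frac2B\right\}+o(1)\right)\ln\frac1\lambda .
\end{equation}
In particular, $n^*(\lambda)\sim\ln(1/\lambda)/R_0$ in each of the following cases:
\begin{enumerate}
\item average constraint, and $-t^{-2}\ln\Pr[|Z_1|\ge t]\to\infty$ as $t\to\infty$;
\item peak constraint, and $w$ vanishes outside an interval of length $2\Gamma$.
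\end{enumerate}
\end{theorem}

For the second theorem, define
\[
 \overline E(R)=\sup_{0<\rho<1}\frac{E_0(\rho)-\rho R}{1-\rho}.
\]

\begin{theorem}\label{thm:peak}
Let $p>0$ and impose the peak constraint.
\begin{enumerate}
\item $\Eid(R)\le\overline E(R)$ for all $R>R_0$.
\item If $w$ vanishes outside an interval of length $2\Gamma$, then $\Eid(R)=\overline E(R)$ for all $R\ne R_0$. Both sides are infinite for $R<R_0$.
\item Let $p=1$ and $\Delta=\frac12\|w_\Gamma-w_{-\Gamma}\|_1$. There exists $\rho_0\in(0,1)$ with $E_0(\rho_0)\le(1-\rho_0)\Delta^2/8$. For any such $\rho_0$, we have $\Eid(R)=\overline E(R)$ for all $R>E_0(\rho_0)/\rho_0$.
\end{enumerate}
\end{theorem}

The range in part 3) contains an interval on which $\overline E>0$, unless $E_0(\rho)/\rho$ is constant on $(0,\rho_0]$.

For standard Gaussian noise under the average constraint, let $C=\frac12\ln(1+\Gamma)$ and, for $I\ge0$,
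\begin{equation}\label{eq:sp}
 \Esp(I)=\min_{u>0}\ \frac12\left[\Gamma-2\sqrt{\Gamma u(1-e^{-2I})}+u-1-\ln u\right]+I .
\end{equation}
For $I\le C$ this is Shannon's sphere-packing exponent \cite{Shannon59}.

\begin{theorem}\label{thm:gauss}
Let $P$ be standard Gaussian and impose the average constraint.
\begin{enumerate}
\item For every $I\in(0,C)$ with $-\Esp'(I)\le\Gamma/(\Gamma+8C)$,
\[
 \Eid\bigl(I+\Esp(I)\bigr)=\Esp(I).
\]
\item As $\Gamma\to\infty$,
\[
 E^*=\frac12\ln\frac{e\Gamma}4-(1+o(1))\frac{\ln\Gamma}{8\Gamma},
\]
whereas $R_0\ge\frac12\ln\frac{e\Gamma}4$.
\item $\lim_{R\downarrow0}\Eid(R)=2\Gamma$. If feedback is replaced by unlimited common randomness, every achievable pair has $E\le\Gamma$.
\end{enumerate}
\end{theorem}

\subsection{Comparison and Discussion}

\subsubsection{Gaussian channels}
Part 1) of Theorem \ref{thm:gauss} is the formula $\Eid=\overline E$ in parametric form. The bound $\Gamma/(\Gamma+8C)$ is at least $1/5$ and tends to 1 as $\Gamma\to\infty$; slope $-1$ corresponds to the critical rate. In this range,
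\[
 \Eid(R)=\Esp\bigl(R-\Eid(R)\bigr)>\Esp(R).
\]
The construction of \cite{ADf,WLDB} hashes the identity to one of about $e^{nR}$ colors and sends the color with a transmission code. Even a code attaining the sphere-packing exponent therefore does not make that construction optimal.

Part 2) shows that the tail condition in Theorem \ref{thm:length} cannot be relaxed to Gaussian tails. Part 3) shows that feedback is a strictly stronger resource for identification than the infinite common randomness it provides.

\subsubsection{Discrete memoryless channels}
The closest earlier result is due to Bunte and Lapidoth \cite{BL}. They consider lists which must contain the transmitted message with certainty. For a DMC with feedback and positive zero-error capacity, they show that the largest rate at which the expected list size tends to 1 is the cutoff rate. Their converse rests on Ar\i kan's guessing inequality \cite{Arikan}. Their sender announces the conditional type of the output with a zero-error code, and our scheme for Theorem \ref{thm:length} adapts this idea. In our setting errors of the first kind are allowed, and the announcement itself can fail. The tradeoff between error probability and list size without feedback goes back to Forney \cite{Forney}, and a link between zero-error list and erasure problems and identification was found in \cite{ACZ}.

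The converse in Theorem \ref{thm:peak} combines Augustin's subblock method (see \cite{NakSP}) with Blackwell's approachability argument \cite{Blackwell}. The Gaussian converse splits the block in the spirit of the straight-line bound \cite{SGB}. Confirmation signals with an asymmetric threshold come from \cite{SB,YI}.

\section{Proofs of the Main Results}

We first show that one channel use provides every identity with an independent random tag. It then suffices to design a test which accepts the tag that was sent and rejects an independent one. After collecting the necessary properties of $E_0$, we prove the three theorems in turn.

\subsection{Common Randomness Generation}

A \emph{tag scheme} of length $n$ consists of a random vector $T$ and, for each of its values $\tau$, a feedback encoding function $f_\tau$ and a set $\mc D_\tau$. With $T'$ an independent copy of $T$, its errors are
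\[
 \varepsilon_1=\mbb E\int_{\mc D_T^c}w_{f_T},\qquad
 \varepsilon_2=\mbb E\int_{\mc D_{T'}}w_{f_T}.
\]
When analyzing a tag scheme, we write $\mbb P$ and $\mbb E$ for integration with respect to the law of the tags and the subdensity $w_{f_T}$. The total mass can be less than 1, which does not affect our upper bounds.

\begin{lemma}\label{lem:tags}
If $p>0$, a tag scheme of length $n$ yields an $(n+1,N,\varepsilon_1+\delta,\varepsilon_2+\delta)$ code for every $N$ and every $\delta>0$. If $p=0$, there is a $(1,N,0,0)$ code for every $N$.
\end{lemma}

\begin{proof}
Let $p>0$. The distribution with density $w/p$ has no atoms, so there are maps $T_1,T_2,\dots$ on $\mbb R$ which are i.i.d.\ copies of $T$ under it. Identity $i$ sends 0, observes the output $y_0$, and continues with $f_{T_i(y_0)}$. Receiver $j$ uses $\mc D_{T_j(y_0)}$. On the event that no noise sample is singular, the two errors have probabilities $p\varepsilon_1$ and $p\varepsilon_2$. This settles the case $P_s=0$.

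Otherwise, let $S$ be a Lebesgue null set carrying $P_s$. By Fubini's theorem, $P_s(S+t)=0$ for almost all $t$. Hence we can choose, point by point, disjoint countable dense sets $\mc A_1,\mc A_2,\dots$ such that $P_s(S+a'-a)=0$ for all distinct $a,a'$ in their union. The null sets
\[
 S_a=(S+a)\setminus\bigcup_{a'\ne a}(S+a')
\]
are disjoint. An input $a$ with a singular noise sample almost surely gives an output in $S_a$.

Identity $i$ now replaces each input $x$ by a point of $\mc A_i$ within distance $\eta'$ of $(1-\eta)x$. The constraint is preserved if $\eta'$ is small in terms of $\eta$. Inputs are bounded for fixed $n$, and translation is continuous in $L^1$. So for small $\eta,\eta'$, the output subdensity changes by at most $\delta$ in $L^1$.

If some output lies in some $S_a$, receiver $j$ takes the first such output and accepts exactly if $a\in\mc A_j$. Otherwise it decides as before. This changes the decoding sets only by null sets, and the decision is almost surely correct whenever a singular sample occurs. For $p=0$, one small input from $\mc A_i$ suffices.
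\end{proof}

From now on, $p>0$.

\subsection{Properties of Gallager's Function}

For every probability density $V$,
\begin{equation}\label{eq:var}
 d_\rho(x,q)\le D(V\|w_x)+\rho D(V\|q).
\end{equation}
If $d_\rho(x,q)<\infty$, equality holds for $V^*\propto w_x^\alpha q^{1-\alpha}$, since the difference of the two sides is $(1+\rho)D(V\|V^*)$. Both divergences are nonnegative. Therefore $E_0(\rho)$ is nondecreasing and $E_0(\rho)/\rho$ is nonincreasing.

Let $p_L$ be the integral of $\min\{w,L\}1_{[-L,L]}$, so that $p_L\to p$ as $L\to\infty$. In \eqref{eq:var}, let $V$ be this function, normalized and shifted by $x$, and let $q$ be the standard Gaussian density. We obtain $d_\rho(x,q)\le-\ln p_L+\rho(K_L+x^2)$ with a constant $K_L$. Hence $E_0$ is finite, and
\begin{equation}\label{eq:zero}
 E_0(\rho)\to0\quad\text{as }\rho\to0,\quad\text{if }p=1.
\end{equation}
Taking $\pi$ uniform on $\{x,-x\}$ for a small $x\ne0$ gives $R_0\ge-\ln\bigl(\frac14\|\sqrt{w_x}+\sqrt{w_{-x}}\|_2^2\bigr)>0$.

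The next two lemmas are versions of known facts \cite{Gallager,NakAug}. We prove them in the form we need.

\begin{lemma}\label{lem:center}
For every $\rho>0$ there are a subdensity $q_\rho$ and $r\ge0$ such that $d_\rho(x,q_\rho)\le E_0(\rho)+rb(x)$ for all $x\in\mc X$.
\end{lemma}

\begin{proof}
The function $u=q^{1-\alpha}$ ranges over the nonnegative part of the unit ball of $L^{1/(1-\alpha)}$, which is convex and weakly compact. For $\epsilon>0$, the expression
\[
 -(1+\rho)\sum_x\pi(x)\ln\Bigl(\epsilon+\int w_x^\alpha u\Bigr)
\]
is real-valued, convex and weakly continuous in $u$, and affine in $\pi$. By the minimax theorem \cite{Fan}, the set of $u$ for which it is at most $E_0(\rho)$ for all permitted $\pi$ is nonempty. These sets are compact and decrease as $\epsilon\downarrow0$. A common point gives $q_\rho$ such that $d=d_\rho(\cdot,q_\rho)$ satisfies $\sum_x\pi(x)d(x)\le E_0(\rho)$ for all permitted $\pi$.

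Point masses give $d(x)\le E_0(\rho)$ whenever $b(x)\le0$, which settles the peak case. If $b(x)>0>b(x')$, the distribution on $\{x,x'\}$ with mean cost zero gives
\[
 \frac{d(x)-E_0(\rho)}{b(x)}\le\frac{E_0(\rho)-d(x')}{|b(x')|}.
\]
Let $r$ be the infimum of the right-hand side over $x'$.
\end{proof}

\begin{lemma}\label{lem:ensemble}
Let $\rho>0$ and $A<E_0(\rho)$. For all large $m$ there are a random admissible word $X$ of length $m$ and constant composition, and a function $G(x,y)\in[e^{-O(m)},1]$, such that
\begin{align}
 \Pr[G(X,y)\le t]&\le t\qquad\text{for all }y\in\mbb R^m,\ t\ge0,\label{eq:pval}\\
 \mbb E\int w_X(y)G(X,y)^\rho\,dy&\le e^{-mA}.\label{eq:moment}
\end{align}
\end{lemma}

\begin{proof}
Choose $\pi$ with $\inf_q\sum_x\pi(x)d_\rho(x,q)>A$. For real vectors $a$ on the support of $\pi$ with $\sum_x\pi(x)a(x)=0$, put
\[
 g_a=\sum_x\pi(x)e^{a(x)}w_x^\alpha,\qquad \Phi(a)=\int g_a^{1+\rho}.
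\]
Since $\Phi(a)\to\infty$ as $|a|\to\infty$, there is a minimizer $a$. Stationarity gives $e^{a(x)}\int w_x^\alpha g_a^\rho=\Phi(a)$ on the support of $\pi$. For $q=g_a^{1+\rho}/\Phi(a)$, this says $d_\rho(x,q)=(1+\rho)a(x)-\ln\Phi(a)$. Averaging over $\pi$ shows $-\ln\Phi(a)>A$.

Round $\pi$ to a type with denominator $m$ by rounding down all masses except that of a cheapest letter. Let $X$ be uniform on this type class. Then $X$ is admissible, and $\Pr[X=x]\le m^{O(1)}\prod_t\pi(x_t)e^{a(x_t)}$ for all words $x$. For $x$ in the type class define
\[
 G(x,y)=\Pr[w_X(y)\ge w_x(y)].
\]
This function satisfies \eqref{eq:pval} and is at least $\Pr[X=x]$. By Markov's inequality, $G(x,y)\le\mbb E[w_X(y)^\alpha]/w_x(y)^\alpha$. As $1-\alpha\rho=\alpha$, the left-hand side of \eqref{eq:moment} is at most
\[
 \int\bigl(\mbb E[w_X^\alpha]\bigr)^{1+\rho}\le m^{O(1)}\Phi(a)^m.\qedhere
\]
\end{proof}

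We call $\iota(x,y)=-\ln G(x,y)\ge0$ the \emph{evidence} for $x$.

\subsection{Proof of Theorem \ref{thm:length}}

\subsubsection{Converse}
For a given code write $w_i=w_{f_i}$.

\begin{lemma}\label{lem:cs}
For every $(n,N,\lambda_1,\lambda_2)$ code and every subdensity $q$ on $\mbb R^n$,
\[
 \frac1N\sum_i\int_{\mc D_i}\sqrt{w_iq}\le\sqrt{\lambda_2+1/N}.
\]
\end{lemma}

\begin{proof}
Let $\bar w=\frac1N\sum_iw_i$ and $L=\frac1N\sum_i1_{\mc D_i}$. Then $\int L\bar w\le\lambda_2+1/N$. The Cauchy--Schwarz inequality over $i$ bounds the left-hand side by $\int\sqrt{L\bar wq}$. A second application bounds this by $(\int L\bar w)^{1/2}$.
\end{proof}

Lemma \ref{lem:center} gives $e^{rb(x)/2}\int\sqrt{w_xq_1}\ge e^{-R_0/2}$. Integrate successively over $y_n,\dots,y_1$ and use $\sum_tb(x_t)\le0$ to obtain
\[
 \int\sqrt{w_i\,q_1^{\otimes n}}\ \ge\ \int e^{\frac r2\sum_tb(x_t)}\sqrt{w_i\,q_1^{\otimes n}}\ \ge\ e^{-nR_0/2}.
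\]
The part of the first integral over $\mc D_i^c$ is at most $\sqrt{\lambda_1}$. Averaging over $i$ and applying Lemma \ref{lem:cs} proves \eqref{eq:conv}. Letting $N\to\infty$ gives the lower bound in \eqref{eq:length}.

\subsubsection{Code construction}
Let $0<A<R_0$ and take $X,G$ from Lemma \ref{lem:ensemble} with $\rho=1$. The tag is $X$. It is sent in the first $m$ channel uses, with output $Y$.

In the first scheme, the receiver accepts a tag $x$ if $G(x,Y)\le\lambda/2$.

In the second scheme, the sender computes $\ell=\lfloor\iota(X,Y)/\sqrt m\rfloor$ from the feedback. The possible values of $\ell$ index distinct rows of a Hadamard matrix of order $H=O(\sqrt m)$. Fix $0<B'<B$ and $x_0\in\mc X$ with $\beta(x_0)>B'(1+b(x_0)^+/\Gamma)$. The sender transmits its row $k$ times with amplitude $x_0$, and pads with zeros to length $\lceil kH(1+b(x_0)^+/\Gamma)\rceil$. This word is admissible. The receiver forms the maximum likelihood estimate $\hat\ell$ with respect to $w$, and accepts a tag $x$ if $\iota(x,Y)\ge\hat\ell\sqrt m$.

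\subsubsection{Error analysis}
In the first scheme, $\varepsilon_2\le\lambda/2$ by \eqref{eq:pval}, and $\varepsilon_1\le2e^{-mA}/\lambda$ by \eqref{eq:moment}. Thus $m\ge\frac2A\ln\frac2\lambda$ suffices.

In the second scheme, two rows differ in $H/2$ positions, so the Bhattacharyya bound gives $\mbb P[\hat\ell\ne\ell]\le He^{-kH\beta(x_0)/2}$. If $\hat\ell=\ell$, the sender's tag is accepted. By \eqref{eq:pval}, an independent tag reaches the level $\ell\sqrt m$ with conditional probability at most $e^{\sqrt m}G(X,Y)$. Hence
\[
 \varepsilon_1,\varepsilon_2\le He^{-kH\beta(x_0)/2}+e^{\sqrt m-mA}.
\]
Both errors are at most $\lambda/2$ at a total length of $(1/A+2/B'+o(1))\ln(1/\lambda)$. Lemma \ref{lem:tags}, with $A\to R_0$ and $B'\to B$, proves \eqref{eq:length}.

Finally, $B=\infty$ in the two special cases. In case 2), $\beta(\Gamma)=\infty$. In case 1), splitting the integral at $y=0$ and applying the Cauchy--Schwarz inequality gives $e^{-\beta(x)}\le2\Pr[|Z_1|\ge x]^{1/2}$ for $x>0$, so $\beta(x)/x^2\to\infty$. \hfill$\square$

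\subsection{Proof of Theorem \ref{thm:peak}}

The control signal above takes time away from the tag. To avoid this loss, we let the sender signal only after its evidence has become sufficient, when it has no other use for the channel.

\subsubsection{Idle words}
We supplement Lemma \ref{lem:ensemble} with an admissible \emph{idle word} $x^\circ$ and a set $J\subset\mbb R^m$ such that
\begin{equation}\label{eq:idle}
 \int_Jw_x\le e^{-mF}\ \text{ for every value $x$ of $X$},\qquad\int_{J^c}w_{x^\circ}\le e^{-mF}.
\end{equation}
A fixed letter may be prefixed to $X$ and ignored by $G$; this is harmless because the inequality $A<E_0(\rho)$ is strict. We use three cases.

(a) \emph{Peak constraint, and $w$ vanishes outside an interval of length $2\Gamma$.} Prefix $\Gamma$ to $X$ and let $x^\circ=(-\Gamma,\dots,-\Gamma)$. The first output separates the two, so every $F<\infty$ works.

(b) \emph{Peak constraint, and $p=1$.} Consider the fraction of outputs in $\{w_\Gamma>w_{-\Gamma}\}$. Its mean is the same for all values of $X$, and its means under the two constant words $\pm\Gamma$ differ by $\Delta>0$. Let $x^\circ$ be one of these two words whose mean is at least $\Delta/2$ away from that of $X$. With a threshold at the midpoint, Hoeffding's inequality gives $F=\Delta^2/8$.

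(c) \emph{Standard Gaussian noise, average constraint.} Prefix 0 to $X$. Take $x^\circ=(\sqrt{m\Gamma},0,\dots,0)$ and $J=\{y_1>\sqrt{m\Gamma}/2\}$. Then $F=\Gamma/8$.

\begin{lemma}\label{lem:direct}
In each of these cases, for all $0<\rho<1$ and $R>0$,
\[
 \Eid(R)\ge\frac{\min\{E_0(\rho),(1-\rho)F\}-\rho R}{1-\rho}.
\]
\end{lemma}

The next two parts prove this lemma.

\subsubsection{Code construction}
Fix $0<A<\min\{E_0(\rho),(1-\rho)F\}$ and an integer $k$. Let $n=km$ with $m\to\infty$. The tag consists of $k$ independent copies $X_1,\dots,X_k$ of $X$. If $Y_j$ is the output of block $j$, the tag receives the score
\[
 s_j=\begin{cases}(1-\rho)\,\iota(X_j,Y_j)+mA&\text{if }Y_j\notin J,\\ 0&\text{if }Y_j\in J.\end{cases}
\]
The sums $S_j=s_1+\dots+s_j$ are nondecreasing. In block $j$, the sender transmits $X_j$ if $S_{j-1}<nR$, and $x^\circ$ otherwise. A receiver computes the scores of its own tag and accepts if they total at least $nR$.

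\subsubsection{Error analysis}
Put $\theta=\rho/(1-\rho)$ and $\gamma=A/(1-\rho)<F$. In a block in which $X_j$ is sent, \eqref{eq:moment} and \eqref{eq:idle} give, conditionally on the past,
\[
 \mbb E\,e^{-\theta s_j}\le e^{-mA(1+\theta)}+e^{-mF}\le2e^{-m\gamma}.
\]
On the event $S_j<nR$, none of the first $j$ blocks is idle. Therefore
\begin{equation}\label{eq:late}
 \mbb P[S_j<nR]\le2^ke^{\theta nR-jm\gamma}\qquad(0\le j\le k).
\end{equation}
For $j=k$ this reads $\varepsilon_1\le2^k\exp\bigl(-n\frac{A-\rho R}{1-\rho}\bigr)$.

Let $M$ be the number of blocks with output outside $J$. Suppose that $M=l$ and that exactly $j\ge1$ blocks are not idle. Then $S_{j-1}<nR$, and at least $(l-j)^+$ of the later, idle blocks have their output outside $J$. By \eqref{eq:late}, \eqref{eq:idle} and a union bound over $j$ and over the sets of such blocks,
\begin{equation}\label{eq:M}
 \mbb P[M=l]\le k4^ke^{\theta nR-(l-1)m\gamma}.
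\end{equation}

Now fix outputs with $M=l$. The evidences $\iota'$ of an independent tag in the different blocks are independent, and \eqref{eq:pval} gives $\mbb E\,e^{(1-1/n)\iota'}\le n$. This tag is accepted only if $l$ specified evidences sum to at least $t=nR/(1-\rho)-lm\gamma$. The probability of this is at most
\[
 n^ke^{-(1-1/n)t}\le\exp\Bigl(-\frac{nR}{1-\rho}+lm\gamma+o(n)\Bigr).
\]
On multiplying by \eqref{eq:M}, the dependence on $l$ cancels. Summing over $l$, we get
\[
 \varepsilon_2\le e^{-n(R-\gamma/k)+o(n)}.
\]
Apply this with a slightly larger $R$ and with $k$ large, and use Lemma \ref{lem:tags}. This proves Lemma \ref{lem:direct}.

\subsubsection{Converse}
Let $R>R_0$ and $E>\overline E(R)$. There is $\delta>0$ with
\begin{equation}\label{eq:gap}
 (1-\rho)E+\rho R\ge E_0(\rho)+4\delta\qquad(0<\rho\le1).
\end{equation}
Near $\rho=1$ this follows from $E_0(\rho)\le R_0<R$, and elsewhere from $E>\overline E(R)$. Choose an integer $K\ge(E+R)/\delta$ and let $\mc G=\{1/K,2/K,\dots,1\}$.

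Suppose there is an $(n,N,e^{-nE},e^{-nR})$ code with $n=km$ and $N\ge e^{nR}$. For each identity $i$ we construct an auxiliary output density $v_i$. At the start of each of the $k$ blocks we select some $\rho\in\mc G$ as a function of $i$ and the past. Within the block, an input $x$ produces an output with density $V\propto w_x^\alpha q_\rho^{1-\alpha}$. Put $\xi=\ln(V/w_x)$ and $\zeta=\ln(V/q_\rho)$, evaluated at this output. By Lemma \ref{lem:center},
\[
 \xi+\rho\zeta=d_\rho(x,q_\rho)\le E_0(\rho)\quad\text{almost surely}.
\]
Let $u_j$ and $z_j$ be the averages of $\xi$ and $\zeta$ over block $j$. The conditional means of $e^{-\xi}$ and $e^{-\zeta}$ are at most 1. So the event
\[
 \mc B_i=\{u_j\ge-\delta\text{ and }z_j\ge-\delta\text{ for all }j\}
\]
has $v_i$-probability at least $1-2ke^{-m\delta}$. Since $u_j+\rho z_j\le R_0$ and $\rho\ge1/K$, the vectors
\[
 h_j=(u_j-E+2\delta,\ u_j+z_j-R+2\delta)
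\]
satisfy $|h_j|\le L$ on $\mc B_i$, where $L$ does not depend on $k$ or $m$.

We now specify the selection rule. Let $U_j=h_1+\dots+h_j$. Write $U_{j-1}^+=t(1-\rho',\rho')$ with $t\ge0$ and $\rho'\in[0,1]$, taking $\rho'=1$ if $t=0$. In block $j$, use the least $\rho\in\mc G$ with $\rho\ge\rho'$. On $\mc B_i$,
\begin{align*}
 \langle(1-\rho',\rho'),h_j\rangle
 &=u_j+\rho'z_j-(1-\rho')E-\rho'R+2\delta\\
 &\le E_0(\rho)-(1-\rho)E-\rho R+4\delta\ \le\ 0,
\end{align*}
by $0\le\rho-\rho'\le1/K$ and \eqref{eq:gap}. Consequently,
\[
 |U_j^+|^2\le|U_{j-1}^++h_j|^2\le|U_{j-1}^+|^2+L^2.
\]
Fix $k\ge(L/\delta)^2$. Then both coordinates of $U_k$ are at most $k\delta$ on $\mc B_i$.

Let $\bar q$ be the average of the $K^k$ subdensities $q_{\rho_1}^{\otimes m}\otimes\dots\otimes q_{\rho_k}^{\otimes m}$ with all $\rho_j\in\mc G$. It does not depend on $i$. The bounds on $U_k$ imply that on $\mc B_i$,
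\[
 v_i\le e^{n(E-\delta)}w_i,\qquad v_i^2\le K^ke^{n(R-\delta)}w_i\bar q .
\]
Integrate the first bound over $\mc B_i\setminus\mc D_i$ and the square root of the second over $\mc B_i\cap\mc D_i$. Averaging over $i$ and using Lemma \ref{lem:cs},
\[
 1-2ke^{-m\delta}\le e^{-n\delta}+\sqrt{2K^ke^{-n\delta}}.
\]
This fails for large $m$, which proves part 1).

Part 2) follows from part 1) and case (a) of Lemma \ref{lem:direct}; for $R<R_0$, use $E_0(\rho)\ge\rho R_0$ and let $\rho\to1$. In part 3), $\rho_0$ exists by \eqref{eq:zero}. If $R>E_0(\rho_0)/\rho_0$, then $R>R_0$, and the terms of $\overline E(R)$ with $\rho>\rho_0$ are negative. The terms with $\rho\le\rho_0$ are lower bounds on $\Eid(R)$ by case (b). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}

\subsubsection{Converse}
One lemma gives the converse with feedback in all three parts.

\begin{lemma}\label{lem:gconv}
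Let $0\le\Gamma'\le\Gamma$, $a\in\mbb R$, $v>0$, and
\[
 c=\tfrac12\bigl[(1-a)^2\Gamma'+v-1-\ln v\bigr],\qquad I=\tfrac12\ln(1+a^2\Gamma'/v).
\]
If $R>c+I$ and $E>c+2(\Gamma-\Gamma')$, then $(E,R)$ is not achievable.
\end{lemma}

\begin{proof}
Take an $(n,N,e^{-nE},e^{-nR})$ code with $N\ge e^{nR}$, and let $\delta>0$. For identity $i$, let $\tau$ be the largest $t\le n$ with $\sum_{s\le t}x_s^2\le n\Gamma'$. The event $\{\tau=t\}$ and the input $x_{t+1}$ are determined by $y^t$; we set $x_{n+1}=0$.

Up to time $\tau$, generate each output from the density $V$ of $\mc N(ax_s,v)$. Let $u=v+a^2\Gamma'$, and let $q$ be the density of $\mc N(0,u)$. The conditional means of $\ln(V/w_{x_s})$ and $\ln(V/q)$ are
\[
 \tfrac12\bigl[(1-a)^2x_s^2+v-1-\ln v\bigr]\qquad\text{and}\qquad I+\frac{a^2(x_s^2-\Gamma')}{2u}.
\]
Their sums over $s\le\tau$ are at most $nc$ and $nI$; for the second, note that $I\ge a^2\Gamma'/(2u)$. The conditional variances are $O(1+x_s^2)$. By Chebyshev's inequality for martingales, the two sums of log-ratios are at most $n(c+\delta)$ and $n(I+\delta)$ with probability $1-O(1/n)$, uniformly in $i$. Call such outcomes good.

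Classify outcomes by the pair $(\tau,\lfloor x_{\tau+1}\rfloor)$. There are $O(n^{3/2})$ classes. For large $n$, the good outcomes of some class, say with $\tau=t$, have probability at least $2n^{-2}$ on average over $i$. Let $g_i(y^t)$ be the auxiliary density restricted to these outcomes, and let $\bar g=\frac1N\sum_ig_i$. Set all $g_i$ to zero where $\bar g<n^{-2}q^{\otimes t}$. Afterwards,
\[
 \int\bar g\ge n^{-2},\qquad g_i\le e^{n(c+\delta)}w_i(y^t),\qquad g_i\le n^2e^{n(I+\delta)}\bar g .
\]

Define two measures on triples $(i,j,y)$ by the densities
\[
 \Lambda=\frac{g_ig_j}{N^2\bar g}\,w_i(y_{t+1}^n|y^t),\qquad
 \Lambda'=\frac{g_ig_j}{N^2\bar g}\,w_j(y_{t+1}^n|y^t).
\]
Both have total mass $\int\bar g$. The bounds above give
\[
 \Lambda[y\in\mc D_j]\le2n^2e^{n(c+I+2\delta-R)},\qquad
 \Lambda'[y\notin\mc D_j]\le e^{n(c+\delta-E)},
\]
where for the second we first sum over $i$.

Let $\Delta_s$ be the difference of the inputs of $i$ and $j$ at time $s$. Both identities are in the same class. So $|\Delta_{t+1}|\le1$, and each has energy at most $n(\Gamma-\Gamma')$ left after time $t+1$. Thus $\sum_{s>t}\Delta_s^2\le1+4n(\Gamma-\Gamma')$. Under $\Lambda$, given $(i,j,y^t)$,
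\[
 \ln\frac{d\Lambda}{d\Lambda'}=\sum_{s>t}\bigl(\Delta_sZ_s+\tfrac12\Delta_s^2\bigr).
\]
For large $n$, this is at most $n(2(\Gamma-\Gamma')+\delta)$ with conditional probability at least $1/2$, again by Chebyshev's inequality. Hence
\[
 \tfrac12n^{-2}\le\Lambda[y\in\mc D_j]+e^{n(2(\Gamma-\Gamma')+\delta)}\Lambda'[y\notin\mc D_j].
\]
For small $\delta$ the right-hand side decays exponentially, a contradiction.
\end{proof}

\subsubsection{The reliability function}
Put $\Gamma'=\Gamma$, $v=ue^{-2I}$ and $a=\sqrt{(u-v)/\Gamma}$ in Lemma \ref{lem:gconv}. Then its parameter $I$ is the given one, and $c$ is the expression minimized in \eqref{eq:sp}. So $\Esp\ge0$, with equality only at $I=C$. The expression is jointly convex in $(I,u)$, because a geometric mean of nonnegative concave functions is concave. Its minimizer, given by $u-1=\sqrt{\Gamma u(1-e^{-2I})}$, is smooth in $I>0$. Hence $\Esp$ is convex, and differentiable for $I>0$.

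Let $I$ be as in part 1), and let $\rho=-\Esp'(I)\in(0,1)$ and $R=I+\Esp(I)$. For $I'$ slightly smaller than $I$ we have $I'+\Esp(I')<R$. Lemma \ref{lem:gconv} gives $\Eid(R)\le\Esp(I')$, and therefore $\Eid(R)\le\Esp(I)$.

For the other direction, convexity and the assumption on $\rho$ give
\[
 A_0:=\Esp(I)+\rho I=\min_{I'\ge0}\bigl[\Esp(I')+\rho I'\bigr]\le\rho C\le(1-\rho)\Gamma/8 .
\]
We claim that $E_0(\rho)\ge A_0$. Let $X\sim\mc N(0,\Gamma)$, and given $X=x$ let $Y$ have density $V_x\propto w_x^\alpha q_\rho^{1-\alpha}$. Lemma \ref{lem:center} and the equality case of \eqref{eq:var} yield
\begin{equation}\label{eq:gE0}
 E_0(\rho)\ge\mbb E\,d_\rho(X,q_\rho)\ge\mbb E\,D(V_X\|w_X)+\rho I(X;Y).
\end{equation}
Since the divergence is finite, so is $u=\mbb EY^2$. Define $I'$ by $1-e^{-2I'}=(\mbb EXY)^2/(\Gamma u)$. The Gaussian maximum entropy bound, applied to the errors of the two best linear estimates, gives $I(X;Y)\ge I'$ and $h(Y|X)\le\frac12\ln(2\pi eu)-I'$. Therefore
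\[
 \mbb E\,D(V_X\|w_X)=\tfrac12\ln2\pi+\tfrac12\mbb E(Y-X)^2-h(Y|X)\ge\Esp(I'),
\]
and the claim follows. Case (c) of Lemma \ref{lem:direct} now gives $\Eid(R)\ge(A_0-\rho R)/(1-\rho)=\Esp(I)$. This proves part 1).

\subsubsection{The equal-error exponent}
Inequality \eqref{eq:gE0} also holds for $\rho=1$. With $s=\mbb E(Y-X)^2$, the maximum entropy bound gives
\[
 R_0\ge\tfrac12(s-1-\ln s)+\tfrac12\ln(\Gamma/s)\ge\tfrac12\ln(e\Gamma/4).
\]

Fix $\epsilon\in(0,1)$ and let $\Gamma$ be large. Apply Lemma \ref{lem:gconv} with $a=1$, $v=2$ and $\Gamma'=\Gamma-\frac{1-\epsilon}4\ln\Gamma$. Then $2(\Gamma-\Gamma')<I$, so
\[
 E^*\le c+I=\frac12\ln\frac{e(\Gamma'+2)}4=\frac12\ln\frac{e\Gamma}4-(1-\epsilon+o(1))\frac{\ln\Gamma}{8\Gamma}.
\]
For the lower bound, put
\[
 \Gamma'=\Gamma-\tfrac{1+\epsilon}4\ln\Gamma,\qquad E=\tfrac12\ln(e\Gamma'/4),\qquad\eta=1/\ln\Gamma .
\]
It suffices to construct a tag scheme of length $n+o(n)$ with both errors at most $e^{-nE+o(n)}$.

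\emph{Tags and tests.} Let $n_2=\lceil\eta n\rceil$ and $n_1=n-n_2$. The tag is an independent pair $(X_1,X_2)$, with $X_l$ uniform on the ball of radius $\sqrt{n_l\Gamma'}$ in $\mbb R^{n_l}$. A tag \emph{passes block $l$ at level} $s\in(0,\Gamma']$ if $|Y_l-X_l|^2\le n_ls$ or $s=\Gamma'$. By comparison of volumes, an independent tag passes with probability at most $(s/\Gamma')^{n_l/2}$.

The sender transmits $X_1$ and finds the least level $s_1$ at which it passes, among the positive multiples of $\Gamma'/\lceil n^{1/3}\rceil$. If $s_1\le10$, we call the run \emph{regular}. The sender then transmits $X_2$ and finds $s_2$ in the same way. Otherwise it is silent in block 2 and sets $s_2=\Gamma'$.

\emph{Control signals.} Three signals follow, occupying $O(n^{2/3})$ channel uses.
\begin{enumerate}
\item A flag equal to 0 in a regular run and to $\sqrt{8En}$ otherwise. With a midpoint threshold, it is misread with probability at most $e^{-nE}$.
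\item The pair $(s_1,s_2)$, encoded in the position of one pulse and decoded as the position of the largest output. The amplitude is $\sqrt{8n}$ in a regular run and $\sqrt{4En}$ otherwise. The error probabilities are at most $e^{-2n+o(n)}$ and $e^{-nE+o(n)}$, respectively.
\item In a regular run, the symbol $+\mu$ if the pair was decoded correctly and $-\mu$ if not, where $2\mu=\sqrt{2En}+2\sqrt n$. Otherwise, the symbol 0. The receiver reads a confirmation if the output exceeds $\mu-2\sqrt n$. So $+\mu$ is misread with probability at most $e^{-2n}$, and $-\mu$ with probability at most $e^{-nE}$.
\end{enumerate}
The receiver accepts if its tag passes both blocks at the decoded levels. The one exception is that it uses the levels $(10,\Gamma')$ if it reads a regular run without a confirmation.

\emph{Energy.} In a regular run, the energy divided by $n$ is at most
\[
 \Gamma'+8+\tfrac12(\sqrt E+\sqrt2)^2=\Gamma'+\tfrac14\ln\Gamma+O(\sqrt{\ln\Gamma}).
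\]
Otherwise it is at most $(1-\eta)\Gamma'+12E$. Both bounds are below $\Gamma$ for large $\Gamma$.

\emph{Errors.} Outside an event of probability $e^{-nE+o(n)}$, either the receiver uses the true levels, or the run is regular and it uses $(10,\Gamma')$. The sender's tag passes in both cases. This bounds $\varepsilon_1$.

The second case requires a decoding error in a regular run or a misread $+\mu$, so it has probability at most $e^{-2n+o(n)}$. An independent tag then passes with probability at most $(10/\Gamma')^{n_1/2}\le e^{-n(E-2)+o(n)}$.

It remains to treat the true levels. If $X_l$ is sent, then $\mbb E\,e^{|Y_l-X_l|^2/4}=2^{n_l/2}$, and Markov's inequality gives
\[
 \mbb P[s_l=s]\,(s/\Gamma')^{n_l/2}\le e^{-n_l(E+\psi(s))+o(n)},\qquad
 \psi(s)=\frac s4-\frac12\ln\frac s2-\frac12\ge0 .
\]
There are only polynomially many levels, so regular runs contribute at most $e^{-nE+o(n)}$. For $s>10$ we have $\psi(s)>1$, and $(1-\eta)(E+1)\ge E$ for large $\Gamma$. So the other runs obey the same bound. Hence $\varepsilon_2\le e^{-nE+o(n)}$ and $E^*\ge E$. Since $\epsilon$ was arbitrary, part 2) follows.

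\subsubsection{Feedback versus common randomness}
Lemma \ref{lem:gconv} with $\Gamma'=0$ and $v=1$ gives $\Eid(R)\le2\Gamma$ for all $R>0$.

Conversely, apply Lemma \ref{lem:ensemble} with $\rho=1$ and a small power $\epsilon$. For small $A>0$, this gives a tag of length $n$ with $\mbb EG\le e^{-2nA}$. The sender appends $+\sqrt{n(\Gamma-\epsilon)}$ if its tag has $G\le e^{-nA}$, and the negative of this otherwise. If the last output exceeds $\sqrt{n(\Gamma-\epsilon)}-\sqrt{2nA}$, the receiver accepts the tags with $G\le e^{-nA}$. If not, it accepts every tag. Then
\[
 \varepsilon_2\le3e^{-nA},\qquad
 \varepsilon_1\le\exp\Bigl(-\frac n2\bigl(2\sqrt{\Gamma-\epsilon}-\sqrt{2A}\bigr)^2\Bigr).
\]
Letting $\epsilon,A\to0$ proves the first claim of part 3).

Without feedback, identity $i$ sends an admissible word $x_i(\omega)$, where $\omega$ is the common randomness. The relative entropy between the laws of $(\omega,Y^n)$ under $j$ and under $i$ is $\frac12\mbb E|x_i-x_j|^2$. Its average over $i\ne j$ is at most $n\Gamma N/(N-1)$. By data processing with the decision of receiver $i$, it is at least $(1-\lambda_2)\ln(1/\lambda_1)-\ln2$. Letting $N\to\infty$ and then $n\to\infty$ gives $E\le\Gamma$. \hfill$\square$

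\section{Conclusions}

When feedback makes the number of identities free, the cost of identification is its blocklength. For every noise with a nonzero absolutely continuous part, the cutoff rate determines this cost at equal, vanishing error thresholds up to a factor of two, and it does so exactly for the two classes in Theorem \ref{thm:length}. In the ranges of Theorems \ref{thm:peak} and \ref{thm:gauss}, the reliability function is obtained from Gallager's expression $E_0(\rho)-\rho R$ by dividing by $1-\rho$ before maximizing.

Several cases remain open. They include the Gaussian equal-error exponent at fixed power, the reliability function below the thresholds of Theorems \ref{thm:peak} and \ref{thm:gauss}, and the reliability function for general noise under an average constraint. Part 2) of Theorem \ref{thm:gauss} shows that a full answer must account for the cost of the control signals.

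\end{document}
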